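# A Note on Recovering Nonextant Data Points: The Hayashi–Yoshida Lead–Lag Curve Determines Its Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Poisson sampling, the Hayashi–Yoshida estimator cancels on average at least a quarter of its observations, the *nonextant data points*. A lead–lag analysis evaluates this estimator at all lags in a window $|\theta|<L$. We ask what the resulting curve forgets.

We prove that, beyond an explicit critical window $L^*$, it forgets nothing. For generic data with $L>L^*$, the true observation times and returns form the unique shortest input that produces the curve, up to three evident symmetries. For $L\le L^*$, infinitely many inputs of the same length produce it.

For Poisson observation times with rates $a\ge b$ over a period $T$, we show that $L^*\sim(\log T)/(2b)$ and find its limit law. To first order, this is also the window at which the last nonextant data point disappears. Finally, we give a polynomial-time algorithm that recovers the entire input from any window larger by a factor $1+\varepsilon$. On a fixed window, it recovers fragments covering all but a proportion $e^{-2bL+O(\log L)}$ of the points, and this exponent is optimal.

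## 1 Introduction

In [7], Hayashi and Yoshida estimate the covariance of two asynchronously observed prices by adding the products of all returns whose observation intervals overlap. This sum telescopes, as exploited for example in [1]. Georgiadis [5] characterized the observations that cancel, named them *nonextant data points*, and showed that under independent Poisson sampling their average proportion is at least $25\%$. One motivation in [5] is that an adversary might use this cancellation to keep observations out of a lead–lag analysis.

Such an analysis evaluates the estimator more than once. Following Hoffmann, Rosenbaum and Yoshida [8], one shifts a clock by a lag $\theta$ and examines the estimator as a function of $\theta$. Empirical studies such as [9] report this *lead–lag curve* on a window much shorter than the observation period. It is natural to ask how much of the data survives in the curve. Suppose that we are shown its graph, and are told neither the prices, nor the observation times, nor the number of observations. Can we recover them? We know of no earlier treatment of this question.

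The closest results concern two other inverse problems. Ranieri, Chebira, Lu and Vetterli [12] give conditions under which a spike train is determined by its autocorrelation at *all* lags. Gortler, Theran and Thurston [6], and then Connelly, Gortler and Theran [4], recover generic points from an unlabelled *subset* of their distances. On the line, this requires the graph of measured pairs to be $3$-connected. We borrow the generic formulation of uniqueness from that work.

For the Hayashi–Yoshida curve, we show that connectivity alone is necessary and sufficient. The graph may even be a tree, in which case the observed time differences satisfy no linear relations. The missing information is supplied by telescoping, which makes each jump of the curve a $2\times2$ determinant of neighbouring returns. Thus the property that cancels data at one lag is also what permits their recovery from a window of lags.

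### 1.1 Structure of paper

We first describe the jumps of the curve, invert a small example, and identify the critical window (Sections 2.1–2.3).

Second, we recover the returns when the observation times are known, and then remove that assumption. This gives the main result, Theorem 6 (Sections 2.4–2.5).

Third, we determine the critical window for Poisson inputs and compare it with the window at which nonextant data points disappear (Section 2.6).

Finally, we present the reconstruction algorithm (Section 2.7).

## 2 Definitions, examples and results

### 2.1 Inputs and the lead–lag curve

As in [5], we write intervals as $(u..v]$, $(u..v)$, and so on. An *input* $D$ consists of observation times
$$\Pi^{(1)}=(t_0<\dots<t_m),\qquad \Pi^{(2)}=(s_0<\dots<s_n),\qquad m,n\ge2,$$
and real returns $x_i=P^{(1)}_{t_i}-P^{(1)}_{t_{i-1}}$ and $y_j=P^{(2)}_{s_j}-P^{(2)}_{s_{j-1}}$. It has $N=m+n+2$ points. Its lead–lag curve is
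$$U(\theta)=\sum_{i=1}^m\sum_{j=1}^n x_iy_j\,\mathbf 1\big\{(t_{i-1}..t_i]\cap(s_{j-1}-\theta..s_j-\theta]\ne\emptyset\big\},$$
so that $U(0)$ is the Hayashi–Yoshida estimator. We observe the step function $U$ on the *window* $(-L..L)$, disregarding its values at finitely many lags.

Set $x_0=x_{m+1}=y_0=y_{n+1}=0$. For $0\le i\le m$ and $0\le j\le n$, define the *location* and *height*
$$d_{ij}=s_j-t_i,\qquad c_{ij}=x_iy_{j+1}-x_{i+1}y_j .$$
The location decreases in $i$ and increases in $j$.

**Lemma 1.** *Away from the locations, $U(\theta)=\sum_{d_{ij}<\theta}c_{ij}$.*

*Proof.* The product $x_iy_j$ is present exactly when $d_{i,j-1}<\theta<d_{i-1,j}$. As $\theta$ passes $d_{ij}$, the product $x_iy_{j+1}$ enters and $x_{i+1}y_j$ leaves. ∎

Call $(i,j)$ *inner* if $0<i<m$ and $0<j<n$. The other heights are
$$c_{i0}=x_iy_1,\qquad c_{mj}=x_my_{j+1},\qquad c_{0j}=-x_1y_j,\qquad c_{in}=-x_{i+1}y_n. \tag{1}$$
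In particular, $c_{00}=c_{mn}=0$.

Three operations preserve the curve:

- *translation* of all times by one constant;
- *scaling* $(x,y)\mapsto(\lambda x,y/\lambda)$ with $\lambda\neq0$;
- the *mirror*, which exchanges the securities and reverses time: $\tilde t_i=-s_{n-i}$, $\tilde s_j=-t_{m-j}$, $\tilde x_i=y_{n+1-i}$, $\tilde y_j=x_{m+1-j}$.

Inputs related by a sequence of these operations are *equivalent*.

The differences of the $N$ times span a vector space over $\mathbb Q$ of dimension at most $N-1$. The field $K=\mathbb Q(x_iy_j:i,j)$ has transcendence degree at most $m+n-1=N-3$. We call $D$ *generic* if both bounds are attained.

The returns of a generic input are nonzero, and become algebraically independent after scaling by a number transcendental over $\mathbb Q(x,y)$. The numbers $|d_{ij}|$ are distinct, and only the heights $c_{00}$ and $c_{mn}$ vanish.

**Remark.** A random input is almost surely generic if, given $m$ and $n$, the times have a density and the returns have a density. This covers Brownian prices with correlation strictly between $-1$ and $1$, observed at independent Poisson times.

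### 2.2 Concrete example

Take $\Pi^{(1)}=(0,4,10)$, $\Pi^{(2)}=(1,6,9)$, $x=(1,2)$, $y=(3,7)$ and $L=7$. The curve is as follows.

| $\theta$ | $(-7..-4)$ | $(-4..-3)$ | $(-3..2)$ | $(2..5)$ | $(5..6)$ | $(6..7)$ |
|---|---|---|---|---|---|---|
| $U(\theta)$ | 6 | 20 | 23 | 24 | 10 | 7 |

The jumps $\pm3$ and $\pm14$ give $x_1y_1=3$ and $x_2y_2=14$. The remaining jump gives $x_1y_2-x_2y_1=1$. Hence $q=x_2y_1$ satisfies $q(q+1)=42$, so $q=6$ or $q=-7$. The value of the curve just before lag $2$ is $3+q+14=23$, which selects $q=6$.

A long input poses two difficulties. The quadratic becomes a chain of coupled quadratics, and we are not told which jump belongs to which pair of points.

### 2.3 Overlaps and the critical window

Let $G_L$ be the bipartite graph on the $N$ points in which $t_i$ and $s_j$ are joined when $|d_{ij}|<L$, except that the pairs $(0,0)$ and $(m,n)$ are omitted. For a generic input, its edges correspond one-to-one to the jumps in the window. Define
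$$L^*=\max\Big\{d_{01},\,-d_{10},\,d_{m-1,n},\,-d_{m,n-1},\ \max_{\substack{1\le i\le m\\1\le j\le n}}\min(d_{i-1,j},-d_{i,j-1})\Big\}. \tag{2}$$

The first four terms are boundary terms. Each minimum is positive exactly when the corresponding observation intervals overlap, and it is then the smallest shift that separates them. So $L^*$ can be computed in $O(N)$ steps by merging the two sequences of times.

A *staircase* is a sequence of pairs from $(1,1)$ to $(m-1,n-1)$ in which each step raises one index by one.

**Lemma 2.** *The graph $G_L$ is connected if and only if $L>L^*$. In that case its edges include a staircase and the four corner pairs $(1,0)$, $(0,1)$, $(m,n-1)$, $(m-1,n)$.*

*Proof.* Suppose that $G_L$ is connected. Then $t_0$ has a neighbour $s_j$ with $j\ge1$, so $d_{01}\le d_{0j}<L$. The other boundary terms are treated in the same way. If $d_{i-1,j}\ge L$ and $d_{i,j-1}\le-L$, then no edge leaves $\{t_0,\dots,t_{i-1},s_0,\dots,s_{j-1}\}$, which is impossible. Hence $L>L^*$.

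Conversely, let $L>L^*$. Then $-L<d_{10}<d_{11}<d_{01}<L$, and similarly at the other end. So the corner pairs, $(1,1)$ and $(m-1,n-1)$ are edges.

Let $(i,j)$ be an inner edge with $i<m-1$ and $j<n-1$. By (2), either $d_{i,j+1}<L$ or $d_{i+1,j}>-L$. Since $d_{i+1,j}<d_{ij}<d_{i,j+1}$, one of these two pairs is an edge. Once $i=m-1$ or $j=n-1$, all pairs on the straight segment to $(m-1,n-1)$ are edges, by monotonicity. The resulting staircase and the corner pairs connect all the points. ∎

For the example in [5, Section 2.3], in which four of the thirteen points are nonextant, formula (2) gives $L^*=4$.

### 2.4 Telescoping and the recovery of returns

Fix a staircase $e_1,\dots,e_r$, where $r=m+n-3$. For $e_k=(i,j)$, put
$$p_k=x_iy_{j+1},\qquad q_k=x_{i+1}y_j,\qquad c_k=p_k-q_k=c_{ij}.$$
Also put
$$p_0=q_0=x_1y_1,\qquad p_{r+1}=q_{r+1}=x_my_n,\qquad W=\sum_{k=0}^{r+1}q_k .$$
The product $u_k=x_iy_j$ is one of $p_{k-1},q_{k-1}$, and $v_k=x_{i+1}y_{j+1}$ is one of $p_{k+1},q_{k+1}$. The choices depend only on the staircase. We obtain the chain of quadratics
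$$p_kq_k=u_kv_k,\qquad 1\le k\le r. \tag{3}$$

The next lemma shows that the single number $W$ selects the correct solution of this chain. Its proof adapts an idea from rigidity theory [3]: generic measurements also determine the linear relations among their differentials.

**Lemma 3.** *Regard the returns as indeterminates. Then $K=\mathbb Q(q_0,c_1,\dots,c_r,q_{r+1},W)$.*

*Proof.* Denote the field on the right by $F$. Clearly $F\subseteq K$.

Consider the point $\mathbf 1$ at which all returns equal $1$, and a tangent vector $(\xi,\eta)\in\mathbb R^{m+n}$ there on which every $dc_k$ vanishes. Let $h_k$ be the common value of $dp_k$ and $dq_k$ on this vector. Differentiating (3) gives $2h_k=h_{k-1}+h_{k+1}$, so $h_k$ is affine in $k$.

If also $h_0=h_{r+1}=0$, then all $h_k$ vanish. Thus $\xi_i+\eta_j=0$ for every product $x_iy_j$ occurring in (3), which forces $(\xi,\eta)$ to be a multiple of $(1,\dots,1,-1,\dots,-1)$. Consequently the $m+n-1$ functions $q_0,c_1,\dots,c_r,q_{r+1}$ have independent differentials at $\mathbf 1$, and they form a transcendence basis of $K$.

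Differentiating the minimal polynomial of $W$ over the field generated by this basis gives
$$dW=\omega_0\,dq_0+\sum_{k=1}^r\omega_k\,dc_k+\omega_{r+1}\,dq_{r+1},\qquad \omega_0,\dots,\omega_{r+1}\in F. \tag{4}$$
By Cramer's rule, the $\omega_k$ are regular at $\mathbf 1$. Evaluate (4) there on a vector with all $dc_k=0$, $h_0=1$ and $h_{r+1}=0$. This gives $\omega_0(\mathbf 1)=\sum_k h_k=(r+2)/2$. In particular, $1-\omega_0$ is a nonzero element of $F$.

If $r=1$ or $e_2=(2,1)$, then among the $p_k,q_k$ the variable $x_1$ occurs only in $p_0=q_0$ and $p_1$. The coefficient of $dx_1$ in (4) gives
$$(1-\omega_0)y_1=\omega_1y_2 .$$
Hence $y_2/y_1\in F$, and $p_1=q_0y_2/y_1\in F$.

If $e_2=(1,2)$, then $y_1$ occurs only in $p_0=q_0$ and $q_1$. The coefficient of $dy_1$ gives
$$(1-\omega_0)x_1=-(1+\omega_1)x_2 .$$
Hence $q_1=q_0x_2/x_1\in F$.

In both cases $p_1,q_1\in F$, since $c_1\in F$. Induction with (3) puts all $p_k,q_k$ in $F$. The quotients $q_k/u_k$ and $p_k/u_k$ run through all ratios $x_{i+1}/x_i$ and $y_{j+1}/y_j$ of successive returns. Together with $x_1y_1$, these generate $K$. ∎

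**Lemma 4.** *Let $D$ be generic and $L>L^*$. Then the values of $U$ on the window generate $K$. Moreover, any input with the same times and the same curve on the window has the same products $x_iy_j$.*

*Proof.* Choose a staircase in $G_L$. The numbers $c_k$, $q_0=c_{10}$ and $q_{r+1}=c_{m,n-1}$ are heights of jumps in the window.

Add the edges $e_0=(0,1)$ and $e_{r+1}=(m-1,n)$. For $0\le k\le r+1$ and $e_k=(i,j)$, telescoping gives
$$q_k=x_{i+1}y_j=\sum_{l=1}^{\min(m-i,\,j)}c_{i+l,\,j-l}.$$
The sum runs over those pairs with index sum $k+1$ whose location is below $d_{e_k}$. By Lemma 1, the pairs with this index sum contribute to $U(\theta)$ the analogous sum over locations below $\theta$. If $\theta$ is in the window, then so is every location between $\theta$ and $d_{e_k}$.

Summing over $k$, and using $c_{00}=c_{mn}=0$, we find that $W-U(\theta)$ is a signed sum of jumps in the window. The signs depend only on the times and on $\theta$. Lemma 3 now gives the first assertion.

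For the second, both inputs have the same values of $q_0,c_1,\dots,c_r,q_{r+1},W$. Lemma 3 expresses $x_iy_j$ as a rational function of these values, and its denominator is nonzero because $D$ is generic. ∎

To compare inputs with different times, we use a maximum principle for (3). A *bilinear form* will mean $\sum\alpha_{ij}x_iy_j$ with rational coefficients, in indeterminates $x,y$.

**Lemma 5.** *Let $p'_k,q'_k$, $0\le k\le r+1$, be nonzero elements of $\mathbb Q(x,y)$ satisfying the relations (3) of some staircase. Suppose that $p'_0=q'_0$, $p'_{r+1}=q'_{r+1}$ and all the differences $p'_k-q'_k$ are bilinear forms. Then all $p'_k$ and $q'_k$ are bilinear forms.*

*Proof.* Let $\operatorname{val}$ be a valuation on $\mathbb Q(x,y)$ that is at least $\mu$ on every bilinear form. Suppose that its minimum $\nu$ over all $p'_k,q'_k$ is less than $\mu$, and let $k$ be the first index at which the minimum is attained. Then $1\le k\le r$. Since $\operatorname{val}(p'_k-q'_k)>\nu$, both $p'_k$ and $q'_k$ have valuation $\nu$.

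The left side of (3) therefore has valuation $2\nu$. On the right, the first factor has valuation greater than $\nu$ and the second at least $\nu$. This contradiction shows that $\nu\ge\mu$.

Apply this to the order of divisibility by each irreducible polynomial, with $\mu=0$. It follows that all $p'_k,q'_k$ are polynomials. Next apply it to minus the total degree in $x$, with $\mu=-1$, and to the order of vanishing at $x=0$, with $\mu=1$. The polynomials are thus homogeneous of degree one in $x$. The same argument applies to $y$. ∎

### 2.5 Recovery of the entire input

**Theorem 6.** *Let $D$ be a generic input with $N$ points.*

1. *If $L>L^*$, then every input with at most $N$ points, generic or not, that has the same curve as $D$ on $(-L..L)$ is equivalent to $D$.*
2. *If $L\le L^*$, then infinitely many pairwise inequivalent inputs with $N$ points have the same curve as $D$ on $(-L..L)$.*

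*Proof.* Let $L>L^*$, and let $D'$ have $N'\le N$ points and the same curve. Primes refer to $D'$.

*Step 1: $D'$ is generic.* Since $G_L$ is connected, the jump locations span a space of dimension $N-1$ over $\mathbb Q$. Each of them is the location of an edge of $G'_L$. If $G'_L$ has $\kappa$ components, its edge locations span a space of dimension at most $N'-\kappa$. Hence $N'=N$, the graph $G'_L$ is connected, and the time differences of $D'$ span a space of dimension $N-1$.

The values of the curve lie in $K'$, so $K\subseteq K'$ by Lemma 4. Therefore $K'$ has transcendence degree $N-3$, and $D'$ is generic. Lemma 4 applied to $D'$ gives $K'=K$. Moreover, the common jumps match the edges of $G'_L$ bijectively with those of $G_L$, preserving locations and heights.

*Step 2: the returns are linearly related.* Scale $D$ so that its returns are algebraically independent, and treat them as indeterminates. Choose a staircase in $G'_L$. Its products $p'_k,q'_k$ are nonzero elements of $K'=K\subseteq\mathbb Q(x,y)$. The numbers $q'_0$, $q'_{r+1}$ and $c'_k$ are jump heights, hence bilinear forms. By Lemma 5, all $p'_k,q'_k$ are bilinear forms.

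Consider $p'_kq'_k=u'_kv'_k$ at a pair $(i,j)$ of the staircase. No two of these four forms have a rational ratio, because $D'$ is generic. If $u'_k$ were irreducible, it would divide $p'_k$ or $q'_k$, and the quotient would be rational by degree. So $u'_k=f(x)g(y)$ with $f,g$ linear forms, and likewise $v'_k=\tilde f(x)\tilde g(y)$. By unique factorization, $p'_k$ and $q'_k$ are rational multiples of $f\tilde g$ and $\tilde fg$, in some order. Hence, of the two ratios
$$\frac{x'_{i+1}}{x'_i}=\frac{q'_k}{u'_k},\qquad \frac{y'_{j+1}}{y'_j}=\frac{p'_k}{u'_k},$$
one lies in $\mathbb Q(x)\setminus\mathbb Q$ and the other in $\mathbb Q(y)\setminus\mathbb Q$.

Consecutive pairs of the staircase share one of their two ratios, so the same alternative holds throughout. After mirroring $D'$ and its staircase if necessary, all ratios $x'_{i+1}/x'_i$ lie in $\mathbb Q(x)$ and all ratios $y'_{j+1}/y'_j$ lie in $\mathbb Q(y)$. Scale $D'$ so that $x'_1$ is the $x$-factor and $y'_1$ the $y$-factor of $u'_1$. Then every $x'_i$ lies in $\mathbb Q(x)$ and every $y'_j$ in $\mathbb Q(y)$.

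Each return of $D'$ occurs in some $u'_k$ or $v'_k$, say $x'_iy'_j=f(x)g(y)$. Then
$$x'_i/f=g/y'_j\in\mathbb Q(x)\cap\mathbb Q(y)=\mathbb Q .$$
So the $x'_i$ are linear forms in $x$, and the $y'_j$ are linear forms in $y$. Each family is linearly independent, by genericity of $D'$. Thus $m'\le m$ and $n'\le n$, with equality because $N'=N$.

*Step 3: the inner times agree.* An inner height $c_{ij}$ is a bilinear form of rank two. It determines the planes $\langle x_i,x_{i+1}\rangle$ and $\langle y_j,y_{j+1}\rangle$ as its column and row spaces. By (1), the heights of all other edges have rank one. The same holds for $D'$, by Step 2.

Hence each pair $(i,j)$ of the staircase of $D'$ is matched with an inner edge $(k,l)$ of $D$, and
$$\langle x'_i,x'_{i+1}\rangle=\langle x_k,x_{k+1}\rangle,\qquad \langle y'_j,y'_{j+1}\rangle=\langle y_l,y_{l+1}\rangle. \tag{5}$$
It follows that $k=\sigma(i)$ and $l=\tau(j)$ for permutations $\sigma$ of $\{1,\dots,m-1\}$ and $\tau$ of $\{1,\dots,n-1\}$.

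Equality of locations gives $t'_i-t_{\sigma(i)}=s'_j-s_{\tau(j)}$. This quantity is constant along the staircase, and we translate $D'$ to make it zero. All four sequences of times are increasing, so $\sigma$ and $\tau$ are the identity. Thus $t'_i=t_i$ for $0<i<m$ and $s'_j=s_j$ for $0<j<n$.

*Step 4: the boundary times agree.* By (1) and Lemma 2, exactly two pairs of jumps have opposite heights. They belong to the edges $(1,0),(0,1)$ and to the edges $(m,n-1),(m-1,n)$. The earlier jumps in these pairs have heights $x_1y_1$ and $x_my_n$, respectively. The same is true of $D'$. So either the four corner edges keep their labels under the matching, or
$$x'_1y'_1=x_my_n,\qquad x'_my'_n=x_1y_1. \tag{6}$$

Suppose that (6) holds. By (5), $x'_1\in\langle x_1,x_2\rangle$ and $y'_1\in\langle y_1,y_2\rangle$, so $m=n=2$. Just before the lag $d_{11}=d'_{11}$, the curve equals $x_1y_1+x_2y_1+x_2y_2$, and also the same expression with primes. Hence $x'_2y'_1=x_2y_1$. This is impossible, since (6) makes $x'_2$ a rational multiple of $x_1$.

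The corner edges therefore keep their labels, and their locations show that the four remaining times agree. Lemma 4 now gives $x'_iy'_j=x_iy_j$ for all $i,j$. So the returns differ by a scaling, which proves part 1.

For part 2, the graph $G_L$ is disconnected by Lemma 2. Move the times in one component by a small $\varepsilon$, keeping all returns. The locations of edges do not change. At most one pair has $|d_{ij}|=L$, and we choose the sign of $\varepsilon$ so that this pair does not enter the window. All other locations outside the window stay on their side of it. By Lemma 1 and $c_{00}=c_{mn}=0$, the curve on the window is unchanged.

Some $d_{ij}$ moves with $\varepsilon$, whereas equivalent inputs have the same finite set of locations. Each equivalence class therefore arises for only finitely many $\varepsilon$. ∎

**Remark.** Connectivity does not suffice for the ordinary cross-correlation of two spike trains. If the graph of visible pairs is a tree on $N$ points, the $N-1$ visible atoms are explained equally well by one spike correlated with $N-1$ spikes. Theorem 6 depends on the determinantal form of $c_{ij}$.

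### 2.6 The $(a,b)$-asynchronous adversary

As in [5], let $\Pi^{(1)}$ and $\Pi^{(2)}$ be independent Poisson processes on $[0..T]$ with rates $a$ and $b$. We impose no condition at the boundary, and assume $a\ge b$ without loss of generality. When convenient, we extend both processes to the whole line. All limits are taken as $T\to\infty$.

Call a point *$L$-nonextant* if the curve on $(-L..L)$, as a function of the prices, does not depend on the price at that point. Let $L^\circ$ be the supremum of those $L$ for which such a point exists.

**Proposition 7.** *For fixed $L$, the expected number of $L$-nonextant points, divided by $(a+b)T$, tends to*
$$f_L(a,b)=\Big(\frac a{a+b}\Big)^3e^{-2bL}+\Big(\frac b{a+b}\Big)^3e^{-2aL}.$$
*Moreover, $2bL^\circ=\log T+O_P(1)$.*

*Proof.* Away from the boundary, the price at $t_i$ cancels at lag $\theta$ exactly when its two adjacent intervals lie in one shifted interval of $\Pi^{(2)}$. This is the criterion of [5]. Hence $t_i$ is $L$-nonextant exactly when $\Pi^{(2)}$ avoids $(t_{i-1}-L..t_{i+1}+L)$. The two adjacent gaps are independent exponentials of rate $a$, so this event has probability $(a/(a+b))^2e^{-2bL}$. Adding the symmetric contribution gives $f_L$.

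The longest gap of $\Pi^{(2)}$ has length $b^{-1}\log T+O_P(1)$. By independence, the three points of $\Pi^{(1)}$ following its midpoint lie within $O_P(1)$ of that midpoint. This gives the lower bound for $L^\circ$.

Conversely, a point with a neighbour in $G_L$ is not $L$-nonextant, since its price enters the corresponding height. Every point has a neighbour once $2L$ exceeds the longest gap of either process and $L$ exceeds boundary terms of size $O_P(1)$. This gives the upper bound. ∎

As $L\downarrow0$, the expression $f_L$ reduces to the formula of [5].

We next determine $L^*$. Apart from its two omitted edges, $G_L$ is a bipartite random geometric graph on a line; such graphs are studied in higher dimensions in [10, 11]. Let $S(u)$ be the probability that a sum of independent exponentials of rates $a$ and $b$ exceeds $u$. Thus
$$S(u)=\frac{ae^{-bu}-be^{-au}}{a-b}\quad(a>b),\qquad S(u)=(1+au)e^{-au}\quad(a=b).$$

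**Theorem 8.** *If $L=L(T)$ satisfies $bT\,S(2L)\to\lambda\in(0..\infty)$, then $\mathbb P(L^*<L)\to e^{-\lambda}$. Consequently,*
$$2bL^*-\log\frac{abT}{a-b}\quad(a>b),\qquad 2aL^*-\log(aT)-\log\log T\quad(a=b)$$
*converge in law to the Gumbel distribution $z\mapsto\exp(-e^{-z})$.*

*Proof.* Let $g_j=s_j-s_{j-1}$ and $\bar s_j=(s_{j-1}+s_j)/2$. Then
$$\min(d_{i-1,j},-d_{i,j-1})=g_j/2+\min(\bar s_j-t_{i-1},\,t_i-\bar s_j).$$
If $t_0\le\bar s_j\le t_m$, the maximum of this expression over $i$ is
$$w_j=g_j/2+\operatorname{dist}(\bar s_j,\Pi^{(1)}).$$
For the remaining $j\le n$ it is at most $w_j$, and the largest of those $w_j$ is $O_P(1)$. The boundary terms in (2) are also $O_P(1)$. Since $L\to\infty$,
$$\mathbb P(L^*<L)=\mathbb P(w_j<L\text{ for all }j\le n)+o(1).$$

We first replace $n$ by a deterministic $n_0\sim\beta T$, and condition on $\Pi^{(2)}$. The event $E_j=\{w_j\ge L\}$ says that $\Pi^{(1)}$ avoids the possibly empty interval $R_j=(s_j-L..s_{j-1}+L)$. Its conditional probability is $\pi_j=e^{-a(2L-g_j)_+}$.

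We compare with independent events by a standard argument, in the manner of [2]. Let $H_k=\bigcap_{j<k}E_j^c$. Let $H'_k$ be the same intersection restricted to those $j$ with $R_j\cap R_k=\emptyset$, so that $H'_k$ is independent of $E_k$. Then
$$\mathbb P(H_k\cap E_k)-\pi_k\mathbb P(H_k)=\pi_k\mathbb P(H'_k\setminus H_k)-\mathbb P\big((H'_k\setminus H_k)\cap E_k\big).$$
Since $\pi_j\pi_k\le\mathbb P(E_j\cap E_k)$, both terms on the right lie between $0$ and $\sum\mathbb P(E_j\cap E_k)$, where the sum is over $j<k$ with $R_j\cap R_k\ne\emptyset$. For such $j$, the union $R_j\cup R_k$ has length $2L+s_{k-1}-s_j$. Induction on $k$ gives
$$\Big|\mathbb P(H_{n_0+1}\mid\Pi^{(2)})-\prod_{j\le n_0}(1-\pi_j)\Big|\le\sum_{j<k\le n_0}e^{-a(2L+s_{k-1}-s_j)} .$$

The right side has expectation at most
$$n_0e^{-2aL}\sum_{l\ge0}\Big(\frac b{a+b}\Big)^l\le2n_0e^{-2aL}.$$
This tends to zero, because $S(2L)\ge(1+2aL)e^{-2aL}$ and $n_0S(2L)$ is bounded.

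The $\pi_j$ are independent with mean $S(2L)$. So the product has expectation $(1-S(2L))^{n_0}\to e^{-\lambda\beta/b}$. Finally, $n/T\to b$ in probability and the events $H_k$ decrease in $k$. Letting $\beta\to b$ from both sides proves the first assertion. The two limit laws follow by substitution in $S$. ∎

For example, $a=b=1$ and $T=10^4$ give about $20{,}000$ points, and the approximation $\exp(-bT\,S(2L))$ puts the median of $L^*$ near $6.1$. Combining Theorem 8 with Proposition 7 gives the following comparison.

**Corollary 9.** *We have $L^*/L^\circ\to1$ in probability. More precisely,*
$$L^*-L^\circ=O_P(1)\quad(a>b),\qquad L^*-L^\circ=\frac{\log\log T}{2a}+O_P(1)\quad(a=b).$$

To first order, then, the curve determines a generic input as soon as it depends on every price. At equal rates, the case of least data loss in [5], there is a growing range of windows in which every price matters but the input is still undetermined.

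### 2.7 Algorithm

A *patch* $(i,j)$ consists of points $t_i,t_{i+1},t_{i+2}$ and $s_j,s_{j+1},s_{j+2}$ for which all nine pairs are edges of $G_L$. To *recover* it means to find these six times and the adjacent returns
$$X=(x_i,\dots,x_{i+3}),\qquad Y=(y_j,\dots,y_{j+3}),$$
up to translation, scaling and mirror. Step 3 below uses annihilating filters, as in Prony's method. Step 4 resembles the trilateration procedures discussed in [4].

**Algorithm 1** (recovering patches from the jumps in the window).

1. List all *grids*: arrays $(\delta_{kl})_{0\le k,l\le2}$ of jump locations, strictly decreasing in $k$ and strictly increasing in $l$, with $\delta_{kl}+\delta_{00}=\delta_{k0}+\delta_{0l}$.
2. Discard a grid if a row or column of jump locations can be inserted in its interior while keeping these properties.
3. For each remaining grid, let $C$ be its matrix of heights, and choose nonzero vectors $\alpha,\gamma$ with $\alpha^{\mathsf T}C=0$ and $C\gamma=0$. Solve the following linear system for $(Z_{kl})_{0\le k,l\le3}$:
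$$Z_{k,l+1}-Z_{k+1,l}=C_{kl},\qquad \sum_{k=0}^2\alpha_kZ_{k+h,l}=0,\qquad \sum_{l=0}^2\gamma_lZ_{k,l+h}=0\qquad(h=0,1).$$
Output the times $(\delta_{00}-\delta_{k0})_k$ and $(\delta_{0l})_l$, and a factorization $Z=XY^{\mathsf T}$.
4. Join patches that share six jumps, aligning their orientation, times and scale.

**Theorem 10.** *For a generic input, Algorithm 1 recovers exactly the patches. The number of exact arithmetic operations and comparisons it uses is polynomial in the number of jumps. If the times are generated by the $(a,b)$-asynchronous adversary, the following also hold.*

1. *For fixed $L$, the limiting expected proportion of points in no patch is at most $(1+2bL)^4e^{-2bL}$. No method can recover the prices at the $L$-nonextant points, whose limiting expected proportion is at least $e^{-2bL}/8$.*
2. *If $L\ge(1+\varepsilon)(\log T)/(2b)$ for a fixed $\varepsilon>0$, the algorithm recovers the entire input, up to equivalence, with probability tending to one.*

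*Proof.* By genericity, a relation $\delta_{00}+\delta_{kl}=\delta_{k0}+\delta_{0l}$ with $k,l\ge1$ must involve the same times on both sides. Hence $\delta_{k0}$ shares one endpoint with $\delta_{00}$, and $\delta_{0l}$ shares the other. This holds for all $k,l\in\{1,2\}$. Up to the mirror, every grid therefore has the form $\delta_{kl}=s_{j_l}-t_{i_k}$ with increasing indices.

By monotonicity, any skipped index supplies a row or column that can be inserted. Conversely, an inserted row or column forms a grid with its two neighbours, and so comes from a skipped index. Thus step 2 leaves exactly the patches.

Index $X$ and $Y$ from $0$ to $3$, so that $C_{kl}=X_kY_{l+1}-X_{k+1}Y_l$. The vector
$$(X_0,X_1,X_2)\times(X_1,X_2,X_3)$$
lies in the left kernel of $C$, and the analogous vector for $Y$ lies in the right kernel. Read these two vectors as the coefficients of two quadratics.

Their resultant is a nonzero polynomial in the returns, even when some outer entries of $X$ or $Y$ are zero by convention. Indeed, setting all four outer entries to zero gives, up to sign,
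$$X_2^2-X_1X_2z+X_1^2z^2\qquad\text{and}\qquad Y_2^2-Y_1Y_2z+Y_1^2z^2,$$
whose roots have moduli $|X_2/X_1|$ and $|Y_2/Y_1|$. By genericity, the resultant does not vanish at our input. In particular, both cross products are nonzero, $C$ has rank two, and $\alpha,\gamma$ are multiples of the cross products.

The matrix $XY^{\mathsf T}$ solves the system in step 3. The difference of two solutions is a Hankel matrix, and hence symmetric. Each of its columns therefore satisfies both recurrences, that is, lies in the kernel of the Sylvester matrix of $\alpha$ and $\gamma$. This matrix is nonsingular, so the solution is unique.

In step 4, the shared $2\times3$ array fixes the relative orientation, a shared point fixes the translation, and a shared nonzero return fixes the scale. A grid is determined by five of its entries, so all steps take polynomially many operations.

For part 1, a point $t_i$ away from the boundary lies in a patch whenever $(t_{i+2}-L..t_i+L)$ contains three points of $\Pi^{(2)}$. This fails only if a sum of five independent exponentials, each of rate at least $b$, is at least $2L$. The same holds for a point $s_j$. The probability of failure is therefore at most
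$$e^{-2bL}\sum_{k=0}^4\frac{(2bL)^k}{k!}\le(1+2bL)^4e^{-2bL}.$$
The lower bound follows from Proposition 7, since $a/(a+b)\ge1/2$.

For part 2, we have $L\to\infty$. Hence, with probability tending to one, all of
$$(0,1),\quad(1,0),\quad(1,1),\quad(m-3,n-3),\quad(m-2,n-3),\quad(m-3,n-2)$$
are patches. Starting from $(1,1)$, build a chain of patches towards $(m-3,n-3)$ as in Lemma 2. The chain can stop prematurely at $(i,j)$ only if $t_{i+3}-s_j\ge L$ and $s_{j+3}-t_i\ge L$. In that case
$$|s_j-t_i|<L\qquad\text{and}\qquad(t_{i+3}-t_i)+(s_{j+3}-s_j)\ge2L .$$
The expected number of pairs satisfying the first inequality is at most $2abLT$. The six gaps following such a pair are independent exponentials of rate at least $b$. So the expected number of pairs satisfying both inequalities is at most
$$2abLT\,(1+2bL)^5e^{-2bL}\longrightarrow0 .$$
With probability tending to one, the chain is therefore complete. Together with the four boundary patches it covers every point, and step 4 joins them all. ∎

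**Remark.** These results concern exact values of the curve and generic data. They do not cover prices or time stamps rounded to a grid, and we make no claim of stability under noise. Theorem 6 gives uniqueness for every $L>L^*$, but we do not know whether recovery is possible in polynomial time all the way down to $L^*$.

## References

[1] M. Bibinger. Efficient covariance estimation for asynchronous noisy high-frequency data. *Scand. J. Stat.* 38 (2011), 23–45.

[2] R. Boppana and J. Spencer. A useful elementary correlation inequality. *J. Combin. Theory Ser. A* 50 (1989), 305–307.

[3] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.* 33 (2005), 549–563.

[4] R. Connelly, S. J. Gortler and L. Theran. Reconstruction in one dimension from unlabeled Euclidean lengths. arXiv:2007.06550.

[5] E. Georgiadis. A note on asynchronous challenges: unveiling formulaic bias and data loss in the Hayashi–Yoshida estimator. arXiv:2404.18233.

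[6] S. J. Gortler, L. Theran and D. P. Thurston. Generic unlabeled global rigidity. *Forum Math. Sigma* 7 (2019), e21.

[7] T. Hayashi and N. Yoshida. On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* 11 (2005), 359–379.

[8] M. Hoffmann, M. Rosenbaum and N. Yoshida. Estimation of the lead-lag parameter from non-synchronous data. *Bernoulli* 19 (2013), 426–461.

[9] N. Huth and F. Abergel. High frequency lead/lag relationships: empirical facts. *J. Empir. Finance* 26 (2014), 41–58.

[10] S. K. Iyer and D. Yogeshwaran. Percolation and connectivity in AB random geometric graphs. *Adv. Appl. Probab.* 44 (2012), 21–41.

[11] M. D. Penrose. Continuum AB percolation and AB random geometric graphs. *J. Appl. Probab.* 51A (2014), 333–344.

[12] J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli. Phase retrieval for sparse signals: uniqueness conditions. arXiv:1308.3058.
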